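# Distributed Model Predictive Control for Non-Convex Periodic Cooperation with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained nonlinear agents that have to agree on a periodic motion. The sequential distributed model predictive control (MPC) scheme of Köhler, Müller and Allgöwer (2023) requires convex reference sets and a smooth convex cooperation cost, and it excludes coupling constraints. We add to it a randomised search with backtracking. Each agent still solves one local problem and sends one message per time step, but a bound on the diameter of the network must be known. Under standard assumptions of MPC for tracking, we prove that the closed loop converges almost surely to a single periodic trajectory that achieves the goal. This holds for arbitrary compact reference sets and continuous costs, provided that every connected component of the set of safe references contains a solution. Coupling constraints are enforced at all times through tubes around the references. For semialgebraic data with a locally Lipschitz gradient, the number of searches is bounded and we obtain convergence rates. An example shows that the original scheme can fail to converge to a single periodic trajectory under its own assumptions.

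**Keywords:** Predictive control, distributed MPC, multi-agent systems, cooperative control, coupling constraints, randomised algorithms

## 1. Introduction

Vehicles that patrol in formation and machines that share a work cycle have to settle on a joint periodic motion. Often a whole continuum of motions is acceptable, and the choice can be left to the agents. Distributed model predictive control (MPC) suits such tasks, since each agent can respect its own nonlinear dynamics and constraints while talking only to its neighbours. The tasks themselves, however, are often non-convex. Collision avoidance is one cause, and the periodic outputs of a nonlinear system need not form a convex set either.

Our starting point is MPC with artificial references (Limon et al., 2008, 2016; J. Köhler et al., 2020), in which the tracked reference is a decision variable. Köhler, Müller and Allgöwer couple the references of several agents through a cooperation cost and let the agents optimise one after another. They treat equilibria in Köhler et al. (2024) and periodic trajectories in Köhler et al. (2023). The main theorem of the latter paper asserts convergence to a periodic trajectory that achieves the goal. It assumes convex reference sets, a convex and continuously differentiable cost, and the existence of certain descent candidates. Coupling constraints are left open.

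The most general subsequent result known to us is that of Köhler et al. (2025). It includes coupling constraints and provides stability of a set as well as performance bounds. However, it solves a network-wide problem iteratively in every time step, and it assumes that a small change of the references can always lower a non-minimal cooperation cost. For linear agents with convex constraints, Han et al. (2026) obtain periodic consensus over switching networks, and Bai et al. (2026) optimise the consensus equilibrium iteratively. The non-iterative scheme of Bodmer et al. (2026) guarantees feasibility and collision avoidance. For a single system, non-convex reference sets have been handled by a homeomorphism onto a convex set (Cotorruelo et al., 2021) or by a tailored offset cost (Soloperto et al., 2023).

In comparison, we keep the non-iterative structure and allow the cost to have spurious local minima. Our main result, Theorem 4, replaces convexity, differentiability and the candidate assumption by one condition: every connected component of the set of safe references contains a solution. It admits non-convex coupling constraints and gives almost sure convergence to one periodic trajectory. The connectedness condition cannot be dropped (Remark 5).

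Convergence to one trajectory is an issue even for convex costs. The proof in Köhler et al. (2023) shows that the references approach the set of solutions and that their increments vanish. This leaves room for an endless drift along that set, and Section 5 gives an example in which the drift occurs. Theorems 2 and 3 describe what the scheme achieves without a search. Both allow coupling constraints and need no candidate assumption.

The idea is as follows. The agents run the sequential scheme and charge their movement and their remaining cost to a finite budget. If a budget is exhausted, they search jointly at random for a better reference and store it as an *anchor*. Later searches begin in a small ball around the newest anchor and fall back to older anchors only after many failures. We show that, if searches never cease, more and more anchors become permanent, which forces the references to converge.

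Several ingredients are known. The energy function is that of Köhler et al. (2023), and tubes around communicated references appear in Farina and Scattolini (2012). Escaping local minima by random walks goes back to Barraquand and Latombe (1991), and random search is analysed by Solis and Wets (1981). The finite-length argument behind our rates follows Attouch et al. (2010).

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $\mathcal B_s(a)$ for the closed ball of radius $s$ around $a$. For a stacked vector $z=(z_1,\dots,z_m)$, let $\|z\|_{\max}=\max_i\|z_i\|$. The vector $z_e$ collects the blocks with indices in a set $e$, and $z[w_i]$ is $z$ with its $i$-th block replaced by $w_i$. A vector $\zeta$ is a Fréchet normal to $\mathcal Y$ at $z\in\mathcal Y$ if $\zeta^\top(w-z)\le o(\|w-z\|)$ as $w\to z$ in $\mathcal Y$. The interval $[0,\infty]$ carries its usual compact topology.

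## 2. Multi-agent system

Agent $i\in\mathcal V=\{1,\dots,m\}$ obeys
$$x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad y_i(t)=h_i(x_i(t),u_i(t))\in\mathbb R^p, \tag{1}$$
where $f_i$ and $h_i$ are continuous. Its state and input must remain in a compact set $\mathcal Z_i$.

The agents share a clock and exchange messages, without loss or delay, over a connected undirected graph. They know an upper bound $D\ge1$ on its diameter. We are given a family $\mathcal F$ of non-empty *groups* $e\subseteq\mathcal V$ whose members are mutual neighbours, for example the edges of the graph. Each group has a coupling constraint $x_e(t)\in\mathcal C_e$, where the set $\mathcal C_e$ is arbitrary and may be the whole space.

The period $T\ge1$ is fixed. The aim is that the system, while satisfying all constraints, converges to one $T$-periodic solution whose outputs achieve the cooperative goal. The agents choose this solution themselves.

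## 3. Distributed MPC scheme

A *reference* of Agent $i$ is a vector $z_i=(z_{i,0},\dots,z_{i,T-1})\in\mathbb R^{pT}$, whose entry $t\bmod T$ is the output desired at time $t$. This indexing by absolute time replaces the shifting of references in Köhler et al. (2023).

**Assumption 1.** Each agent has a non-empty compact set $\mathcal Y_i$ of references. For every $z_i\in\mathcal Y_i$ there is a $T$-periodic state and input trajectory $(\xi_i(t,z_i),\nu_i(t,z_i))\in\mathcal Z_i$ of (1) with output $z_{i,t\bmod T}$. The maps $\xi_i(t,\cdot)$ and $\nu_i(t,\cdot)$ are Lipschitz continuous.

Let $\mathcal Y=\prod_i\mathcal Y_i$. We use the stage cost
$$\ell_i(t,x,u,z_i)=\|x-\xi_i(t,z_i)\|_{Q_i}^2+\|u-\nu_i(t,z_i)\|_{R_i}^2$$
with $Q_i,R_i\succ0$, a horizon $N\ge1$, and a closed neighbourhood $\mathcal S_i$ of the origin, called the *tube*. Without coupling constraints, $\mathcal S_i$ can be the whole space. The tracking problem is
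$$W_i(t,x,z_i)=\min_{u(\cdot)}\ \sum_{l=0}^{N-1}\ell_i(t+l,x(l),u(l),z_i)+V_i^{\mathrm f}(t+N,x(N),z_i), \tag{2}$$
where $x(\cdot)$ solves (1) from $x(0)=x$, subject to
$$(x(l),u(l))\in\mathcal Z_i,\qquad x(l)-\xi_i(t+l,z_i)\in\mathcal S_i\qquad(0\le l<N)$$
and $x(N)\in\mathcal X_i^{\mathrm f}(t+N,z_i)$. We set $W_i=\infty$ if (2) is infeasible.

**Assumption 2.** The terminal costs $V_i^{\mathrm f}\ge0$ are continuous, and they and the terminal sets are $T$-periodic in $t$. There are $c_{\mathrm u},\epsilon_{\mathrm u}>0$ such that, for all $i$, $t$ and $z_i\in\mathcal Y_i$:

1. Every $x\in\mathcal X_i^{\mathrm f}(t,z_i)$ satisfies $x-\xi_i(t,z_i)\in\mathcal S_i$ and admits an input $u$ with $(x,u)\in\mathcal Z_i$, $f_i(x,u)\in\mathcal X_i^{\mathrm f}(t+1,z_i)$ and
$$V_i^{\mathrm f}(t+1,f_i(x,u),z_i)\le V_i^{\mathrm f}(t,x,z_i)-\ell_i(t,x,u,z_i).$$
2. If $\|x-\xi_i(t,z_i)\|_{Q_i}\le\epsilon_{\mathrm u}$, then $W_i(t,x,z_i)\le c_{\mathrm u}\|x-\xi_i(t,z_i)\|_{Q_i}^2$.

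As usual, feasible MPC problems are assumed to have minimisers, one of which is picked by a measurable rule. This is automatic if the terminal sets have closed graphs in $z_i$. Let $L_\xi$ be a common Lipschitz constant of the maps $\xi_i(t,\cdot)$, with values measured in $\|\cdot\|_{Q_i}$. We fix $\gamma,r>0$ such that
$$\sqrt\gamma+L_\xi r\le\epsilon_{\mathrm u}. \tag{3}$$

Next, we encode the goal and the coupling constraints in one cost.

**Definition 1.** A *cooperation cost* is a function
$$V^{\mathrm c}(z)=\sum_{e\in\mathcal F}V_e(z_e),\qquad z\in\mathcal Y, \tag{4}$$
with continuous terms $V_e:\prod_{i\in e}\mathcal Y_i\to[0,\infty]$ and the following properties.

1. Every $z$ in the *cooperation set* $\mathcal Y^{\mathrm c}=\{z\in\mathcal Y: V^{\mathrm c}(z)=0\}$ achieves the goal.
2. If $V_e(z_e)<\infty$, then $\prod_{i\in e}(\xi_i(t,z_i)+\mathcal S_i)\subseteq\mathcal C_e$ for all $t$.

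The set of *safe* references is $\mathcal O=\{z\in\mathcal Y:V^{\mathrm c}(z)<\infty\}$. It is open relative to $\mathcal Y$.

**Remark 1.** Suppose that the outputs are positions and that the tubes limit the position errors to $\eta$. Let $\psi(s)=(\max\{s,0\}/(1-s))^2$ for $s<1$ and $\psi(s)=\infty$ otherwise. A minimum distance $d$ and a maximum distance $d>3\eta$ between two agents are enforced, respectively, by the terms
$$\sum_l\psi\Big(\frac{d+3\eta-\|z_{i,l}-z_{j,l}\|}{\eta}\Big),\qquad \sum_l\psi\Big(\frac{\|z_{i,l}-z_{j,l}\|-d+3\eta}{\eta}\Big).$$
They vanish when the references satisfy the constraint with margin $3\eta$. Both are semialgebraic and have a locally Lipschitz gradient where they are finite. The second is convex.

The following condition takes the place of convexity.

**Assumption 3.** Every connected component of $\mathcal O$ contains a point of $\mathcal Y^{\mathrm c}$.

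In the setting of Köhler et al. (2023), $\mathcal O=\mathcal Y$ is convex and $\mathcal Y^{\mathrm c}$ is non-empty, so Assumption 3 holds.

Agent $i$ can evaluate $\bar V_i^{\mathrm c}=\sum_{e\ni i}V_e$ from the messages of its neighbours. Note that $\bar V_i^{\mathrm c}\le V^{\mathrm c}\le\sum_j\bar V_j^{\mathrm c}$. We say that Agent $i$ *holds* at time $t$ if $z_i(t)=z_i(t-1)$. It *updates with bound* $\rho\in(0,\infty]$ if $z_i(t)$ solves
$$\min_{\substack{z_i\in\mathcal Y_i\\ \|z_i-z_i(t-1)\|\le\rho}}\ W_i(t,x_i(t),z_i)+\bar V_i^{\mathrm c}(z_i,\bar z)+\delta_i\|z_i-z_i(t-1)\|^2. \tag{5}$$
Here $\delta_i>0$, and $\bar z$ contains the latest references of the neighbours. Problem (5) is a single optimisation over inputs and reference. In all cases, the agent applies the first optimal input of (2) for $z_i(t)$, and we write $J_i(t)=W_i(t,x_i(t),z_i(t))$.

An initialisation is *feasible* if $z(0)\in\mathcal O$ and all $J_i(0)$ are finite. In the *plain scheme*, Agents $1,\dots,m$ update in turn with $\rho=\infty$ at every time $t\ge1$. Without tubes, this is the scheme of Köhler et al. (2023).

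We now fix the parameters of the search. Choose any finite $\rho_0>0$ and set
$$\rho_n=\frac{r}{3n(n+1)}\quad(n\ge1),\qquad\varepsilon_n=2^{-n}\quad(n\ge0). \tag{6}$$
Let $\mu_i$ be a probability measure with support $\mathcal Y_i$. By compactness,
$$\pi(s)=\prod_i\inf_{z_i\in\mathcal Y_i}\mu_i(\mathcal B_s(z_i))$$
is positive for every $s>0$. Choose positive integers $\tau_n$ such that, for some positive sequence $s_n\to0$ and all large $n$,
$$V^{\mathrm c}\le\varepsilon_n\ \text{ within }\|\cdot\|_{\max}\text{-distance }s_n\text{ of }\mathcal Y^{\mathrm c},\qquad \tau_n\,\pi(s_n)\ge n. \tag{7}$$

**Remark 2.** By continuity and compactness, (7) can always be satisfied. Moreover, one can always arrange $\pi(s)\ge cs^q$ for some $c,q>0$ and all $s\le1$. To this end, let $\mu_i$ mix the uniform distributions on maximal $2^{-l}$-separated subsets of $\mathcal Y_i$ with weights $2^{-l}$, $l\ge1$. If $V^{\mathrm c}$ is Hölder continuous near $\mathcal Y^{\mathrm c}$, then $s_n$ can be taken geometric, and $\tau_n=n!$ works without knowledge of any constants. This covers every cost allowed in Köhler et al. (2023).

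The times $t\ge1$ are grouped into *rounds* of $D+1$ steps. In a *vote*, each agent checks a local condition at the end of the first step of a round. During the other $D$ steps it forwards the conjunction of its own bit and all bits received. At the end of the round, every agent therefore knows whether the condition held for all agents.

The agents keep two common counters, the *stage* $n$ and the *depth* $k$. Agent $i$ also stores its own blocks of the anchors $a^1,\dots,a^k\in\mathcal Y$. To *adopt* $w$ means to set $z(t)=w$ at the first step of the next round.

**Algorithm 1.** Start from a feasible initialisation with $n=k=0$. Stage $n$ consists of three phases, which change only between rounds.

1. *Descent.* Set all accounts $\sigma_i$ to zero. At each time step, Agents $1,\dots,m$ act in turn. If $\sigma_i>\rho_n$, Agent $i$ holds. Otherwise it updates with bound $\rho_n$, sends $z_i(t)$, and adds
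$$\|z_i(t)-z_i(t-1)\|+v_i(t)^2$$
to $\sigma_i$, where $v_i(t)$ is the value of $\bar V_i^{\mathrm c}$ at its solution of (5). The phase ends when a vote shows that some $\sigma_i$ exceeds $\rho_n$.

2. *Search.* The agents hold, except when they adopt a proposal. At the first step of each round, Agent $i$ independently draws and sends a proposal $w_i$. Its law is $\mu_i$ conditioned on $\mathcal B_{\rho_k}(a_i^k)$ if $k\ge1$, and on $\mathcal B_r(z_i(t))$ if $k=0$. Three votes determine whether the round is *ready* (all $J_i(t)\le\gamma$), whether $w$ is *safe* (all $\bar V_i^{\mathrm c}(w)<\infty$), and whether $w$ is *good* (all $\bar V_i^{\mathrm c}(w)\le\varepsilon_n$). A round that is not ready has no effect. After a ready round:
   - (a) If $w$ is good, adopt it, create the anchor $a^{k+1}=w$, increase $k$ by one and end the search.
   - (b) If $w$ is safe but not good and $k=0$, adopt it.
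   - (c) If $w$ is not good, $k\ge1$, and this was the $\tau_n$-th ready round at depth $k$ in this stage, delete $a^k$ and decrease $k$ by one.

3. *Settling.* After the adoption, the agents hold until a vote shows that all $J_i(t)\le\varepsilon_n$. Then stage $n+1$ begins.

**Remark 3.** Per time step, each agent solves either (2) or (5) and sends at most one reference and three bits. Its model and its set $\mathcal Y_i$ are never transmitted. Compared with the plain scheme, the agents additionally need $D$, conservative values of $\gamma$ and $r$, a way to sample references, and memory for the anchors. With coupling constraints, the initial states must lie in the tubes around a safe reference.

## 4. Analysis of the closed loop

Assumptions 1 and 2 are in force throughout this section, $V^{\mathrm c}$ is a cooperation cost, and the initialisation is feasible. We first establish constraint satisfaction, then analyse the updates, and finally the search.

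**Lemma 1.** There are $\lambda\in(0,1)$ and $c_1>0$ with the following property. Let $W_i(t,x,z_i)<\infty$, and let $x^+$ be the successor of $x$ under the first optimal input. Then
$$W_i(t+1,x^+,z_i)\le\lambda W_i(t,x,z_i). \tag{8a}$$
If $W_i(t,x,z_i)\le\gamma$ and $w_i\in\mathcal Y_i\cap\mathcal B_r(z_i)$, then
$$W_i(t,x,w_i)\le c_1\big(W_i(t,x,z_i)+\|w_i-z_i\|^2\big). \tag{8b}$$

*Proof.* Put $q=\|x-\xi_i(t,z_i)\|_{Q_i}$, so that $q^2\le W_i(t,x,z_i)$. By compactness, all finite values of the functions $W_i$ are bounded by some $\bar W$. Distinguishing $q\le\epsilon_{\mathrm u}$ from $q>\epsilon_{\mathrm u}$ gives $W_i(t,x,z_i)\le cq^2$ with $c=\max\{2,c_{\mathrm u},\bar W/\epsilon_{\mathrm u}^2\}$.

The tail of the optimal input, extended by the input from Assumption 2(1), is feasible at time $t+1$ and costs at most $W_i(t,x,z_i)-q^2$. This proves (8a) with $\lambda=1-1/c$.

For (8b), condition (3) gives $\|x-\xi_i(t,w_i)\|_{Q_i}\le q+L_\xi\|w_i-z_i\|\le\epsilon_{\mathrm u}$. Assumption 2(2) yields the claim with $c_1=2c_{\mathrm u}\max\{1,L_\xi^2\}$. ∎

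**Lemma 2.** In Algorithm 1, whenever the depth is $k\ge1$,
$$\|z(t)-a^j\|_{\max}\le\frac{2r}{3j}\qquad(1\le j\le k). \tag{9}$$
Moreover, every proposal satisfies $\|w-z(t)\|_{\max}\le r$.

*Proof.* Let the most recently created anchor have index $k'\ge k$. When it was adopted, we had $z=a^{k'}$ and $\|a^{l+1}-a^l\|_{\max}\le\rho_l$ for $1\le l<k'$.

The depth has stayed positive since then. Hence the references have moved only in one descent phase, if at all, and its stage satisfies $n\ge k'$ because each stage creates one anchor. In that phase an agent moves by at most $2\rho_n\le2\rho_{k'}$, namely by at most $\rho_n$ before its latest update and by at most $\rho_n$ in it. Thus
$$\|z(t)-a^j\|_{\max}\le2\sum_{l\ge j}\rho_l=\frac{2r}{3j}.$$
At depth $k\ge1$, a proposal is therefore within $\rho_k+2r/(3k)\le r$ of $z(t)$. At depth $0$, the bound holds by construction. ∎

**Theorem 1.** For every outcome of the random draws, all optimisation problems in Algorithm 1 are feasible, $z(t)\in\mathcal O$, and the individual and coupling constraints hold for all $t$. The same is true for any sequence of updates and holds.

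*Proof.* We show inductively that all $J_i$ and $V^{\mathrm c}$ remain finite. Holding preserves this by (8a). In (5), holding is a candidate with finite objective, so the minimiser has finite $W_i$ and $\bar V_i^{\mathrm c}$. The other terms of $V^{\mathrm c}$ do not change. An adopted proposal is safe, and it stems from a ready round, so it is feasible by Lemmas 1 and 2.

Feasibility of (2) gives $(x_i(t),u_i(t))\in\mathcal Z_i$ and $x_i(t)\in\xi_i(t,z_i(t))+\mathcal S_i$. Definition 1(2) then gives $x_e(t)\in\mathcal C_e$. ∎

To study the updates, define $\delta=\min_i\delta_i$ and
$$J(t)=\sum_iJ_i(t),\qquad E(t)=V^{\mathrm c}(z(t))+J(t),\qquad\Delta(t)=E(t)-E(t+1).$$

**Lemma 3.** Suppose that every agent updates or holds at time $t+1$. Number the agents in the order of their turns, and let $z^i$ be the joint reference after the $i$-th turn, with $z^0=z(t)$. Then $V^{\mathrm c}(z^i)\le E(t)$ for all $i$, and
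$$\Delta(t)\ge(1-\lambda)J(t)+\delta\|z(t+1)-z(t)\|^2. \tag{10}$$
If Agent $i$ updates with a bound satisfying $\delta\rho^2\ge E(t)$, then (5) has the same minimisers as for $\rho=\infty$. If in addition $J_i(t)\le\gamma$, then
$$V^{\mathrm c}(z^{i-1})\le V^{\mathrm c}(z^{i-1}[w_i])+c_2\big(\Delta(t)+\|w_i-z_i(t)\|^2\big) \tag{11}$$
for all $w_i\in\mathcal Y_i\cap\mathcal B_r(z_i(t))$, where $c_2=1+c_1/(1-\lambda)+\max_j\delta_j$.

*Proof.* Let
$$E_i=V^{\mathrm c}(z^i)+\sum_{j\le i}J_j(t+1)+\sum_{j>i}J_j(t),$$
so that $E_0=E(t)$ and $E_m=E(t+1)$. The difference $V^{\mathrm c}-\bar V_i^{\mathrm c}$ consists of terms that do not depend on $z_i$. Comparing the action of Agent $i$ with holding and using (8a) therefore gives
$$E_i\le E_{i-1}-(1-\lambda)J_i(t)-\delta_i\|z_i(t+1)-z_i(t)\|^2.$$
This implies $V^{\mathrm c}(z^i)\le E(t)$, inequality (10), and $E_{i-1}-E_i\le\Delta(t)$.

In (5), holding has objective at most $E_{i-1}\le E(t)$, whereas a step longer than $\rho$ has objective greater than $\delta\rho^2$. This proves the statement on the minimisers.

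Finally, $E_{i-1}-E_i\le\Delta(t)$ gives $V^{\mathrm c}(z^{i-1})\le V^{\mathrm c}(z^i)+J_i(t+1)+\Delta(t)$. Comparison with the candidate $w_i$ and Lemma 1 give
$$V^{\mathrm c}(z^i)+J_i(t+1)\le V^{\mathrm c}(z^{i-1}[w_i])+c_1J_i(t)+(c_1+\delta_i)\|w_i-z_i(t)\|^2.$$
Since $J_i(t)\le\Delta(t)/(1-\lambda)$, we obtain (11). ∎

Inequality (11) makes a separate candidate assumption unnecessary. In the convex case, it also lets the agents update in an arbitrary order. The proof adapts ideas from free-steering relaxation (Schechter, 1968) and from the constancy of gradients on solution sets (Mangasarian, 1988).

**Theorem 2.** Let $\mathcal Y$ and $V^{\mathrm c}$ be convex, let $\mathcal Y^{\mathrm c}\ne\emptyset$, and let $V^{\mathrm c}|_{\mathcal O}$ extend to a differentiable function on an open set. At each time, let any subset of the agents update with $\rho=\infty$, one after another in any order, while the others hold. If every agent updates infinitely often, then $E(t)\to0$ and $z(t+1)-z(t)\to0$.

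*Proof.* By (10), $E(t)$ decreases to a limit $E_\infty$, and $\Delta(t)$, $J(t)$ and $z(t+1)-z(t)$ tend to zero. Every cluster point $z$ of $z(t)$ thus has $V^{\mathrm c}(z)=E_\infty$. Call Agent $i$ *idle at* $z$ if $V^{\mathrm c}(z[w_i])\ge V^{\mathrm c}(z)$ for all $w_i\in\mathcal Y_i$. This implies $\nabla_iV^{\mathrm c}(z)^\top(w_i-z_i)\ge0$ for all $w_i\in\mathcal Y_i$.

Suppose that $t_l\to\infty$, $z(t_l)\to z$, and Agent $i$ updates at the times $t_l+1$. Apply (11) to $z_i(t_l)+s(w_i-z_i(t_l))$ with small $s>0$. Passing to the limit and using convexity gives
$$V^{\mathrm c}(z)\le(1-s)V^{\mathrm c}(z)+sV^{\mathrm c}(z[w_i])+c_2s^2\|w_i-z_i\|^2.$$
Dividing by $s$ and letting $s\to0$ shows that Agent $i$ is idle at $z$.

Now take any cluster point $z=\lim_l z(t_l)$, and let $I$ be the set of agents that are idle at $z$. Suppose that $I\ne\mathcal V$. Let $t_l'\ge t_l$ be the first time such that an agent outside $I$ updates at $t_l'+1$. Along a subsequence, this is always the same Agent $j$, and $z(t_l')\to z'$. Then $j$ is idle at $z'$, and $z'$ agrees with $z$ outside $I$.

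It follows that $\nabla V^{\mathrm c}(z)^\top(z'-z)\ge0$. Since $V^{\mathrm c}(z')=V^{\mathrm c}(z)$, the convex function $V^{\mathrm c}$ is constant on the segment from $z$ to $z'$. Hence $\nabla V^{\mathrm c}(z')^\top(z-z')=0$, and for all $w_j\in\mathcal Y_j$,
$$V^{\mathrm c}(z[w_j])\ge V^{\mathrm c}(z')+\nabla V^{\mathrm c}(z')^\top(z-z')+\nabla_jV^{\mathrm c}(z')^\top(w_j-z_j')\ge V^{\mathrm c}(z).$$
This contradicts $j\notin I$. Thus all agents are idle at $z$. By convexity, $z$ minimises $V^{\mathrm c}$, so $E_\infty=0$. ∎

For rates we use a Łojasiewicz inequality, which does not require convexity.

**Definition 2.** The cost has *exponent* $\theta\in[\frac12,1]$ *below the level* $\bar v>0$ if $V^{\mathrm c}|_{\mathcal O}$ extends to a function with locally Lipschitz gradient on an open set, and there is $\kappa>0$ such that
$$V^{\mathrm c}(z)^\theta\le\kappa\,\|\nabla V^{\mathrm c}(z)+\zeta\| \tag{12}$$
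for all $z\in\mathcal Y$ with $V^{\mathrm c}(z)\le\bar v$ and all Fréchet normals $\zeta$ to $\mathcal Y$ at $z$.

**Remark 4.** Assume this smoothness and $\mathcal Y^{\mathrm c}\ne\emptyset$. Then (12) is automatic in two cases.

(a) If $\mathcal Y$ and $V^{\mathrm c}$ are convex, then $V^{\mathrm c}(z)\le\|\nabla V^{\mathrm c}(z)+\zeta\|\operatorname{dist}(z,\mathcal Y^{\mathrm c})$. Hence $\theta=1$ works below every level. So does $\theta=\frac12$ if $V^{\mathrm c}\ge c\operatorname{dist}(\cdot,\mathcal Y^{\mathrm c})^2$ for some $c>0$.

(b) If $\mathcal Y$ and $V^{\mathrm c}$ are semialgebraic, some $\theta<1$ works below some level. Indeed, let $F$ be a subanalytic function that has a closed domain and is continuous on it. By Bolte et al. (2007, Thm. 3.1), every critical point $a$ has a neighbourhood on which $|F-F(a)|^\theta\le\kappa\|g\|$ for all limiting subgradients $g$, with some $\kappa>0$ and $\theta<1$. Apply this to the restriction of $V^{\mathrm c}$ to $\{V^{\mathrm c}\le1\}$, and cover $\mathcal Y^{\mathrm c}$ by finitely many such neighbourhoods.

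For data that are both convex and semialgebraic, combining (a) and (b) gives some $\theta<1$ below every level.

**Lemma 4.** Let the cost have exponent $\theta$ below $\bar v$. There are $c_3,c_4>0$ with the following property. If all agents update at time $t+1$ with bound $\rho$, and $E(t)\le\min\{\bar v,\delta\rho^2\}$, then
$$\Delta(t)\ge c_3E(t)^{2\theta}. \tag{13}$$
If moreover $\theta<1$, then
$$\|z(t+1)-z(t)\|+E(t)^2\le c_4\big(E(t)^{1-\theta}-E(t+1)^{1-\theta}\big). \tag{14}$$

*Proof.* We omit the argument $t$. If $J>\gamma$, then $\Delta\ge(1-\lambda)\gamma$, and (13) follows from $E\le\bar v$. Hence let $J\le\gamma$.

The set $\mathcal K=\{z\in\mathcal Y:V^{\mathrm c}(z)\le\bar v\}$ is compact and contains $z^0,\dots,z^m$. Choose $r'\in(0,r]$ and $L>0$ such that the extension of $V^{\mathrm c}$ has an $L$-Lipschitz gradient within distance $r'$ of $\mathcal K$, and all points of $\mathcal Y$ within that distance lie in $\mathcal O$. For $w\in\mathcal Y\cap\mathcal B_{r'}(z)$, inequality (11) and a Taylor estimate at $z^{i-1}$ give
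$$-\nabla_iV^{\mathrm c}(z^{i-1})^\top(w_i-z_i)\le c_2\Delta+(c_2+L/2)\|w_i-z_i\|^2.$$
By (10), $\|\nabla V^{\mathrm c}(z^{i-1})-\nabla V^{\mathrm c}(z)\|^2\le L^2\Delta/\delta$. Young's inequality and summation over $i$ therefore yield a constant $C>0$, independent of $t$ and $w$, with
$$-\nabla V^{\mathrm c}(z)^\top(w-z)\le C\big(\Delta+\|w-z\|^2\big). \tag{15}$$

Let $M=\max\{2C,\ L/2,\ \max_{\mathcal K}\|\nabla V^{\mathrm c}\|/r'\}$, and let $\hat z=z+d$ minimise $\nabla V^{\mathrm c}(z)^\top d+M\|d\|^2$ over $\hat z\in\mathcal Y$. Comparison with $d=0$ gives $M\|d\|^2\le-\nabla V^{\mathrm c}(z)^\top d$, so $\|d\|\le r'$. Thus (15) applies to $\hat z$, and it gives
$$\|d\|^2\le\Delta,\qquad-\nabla V^{\mathrm c}(z)^\top d\le2C\Delta.$$
The Taylor estimates at $z$ now show that
$$V^{\mathrm c}(\hat z)\le V^{\mathrm c}(z)\le V^{\mathrm c}(\hat z)+(2C+L/2)\Delta.$$
In particular, $\hat z\in\mathcal K$. By optimality, $-\nabla V^{\mathrm c}(z)-2Md$ is a Fréchet normal to $\mathcal Y$ at $\hat z$. Hence (12) gives $V^{\mathrm c}(\hat z)^\theta\le\kappa(L+2M)\sqrt\Delta$.

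Together with $J\le\Delta/(1-\lambda)$, this bounds $E$ by a constant multiple of $\Delta^{1/(2\theta)}+\Delta$. Since $\Delta\le\bar v$ and $2\theta\ge1$, we obtain (13).

If $E=0$, then (14) follows from (10). Otherwise, (10) and (13) give
$$\|z(t+1)-z(t)\|\le\sqrt{\Delta/\delta}\le\frac{\Delta E^{-\theta}}{\sqrt{\delta c_3}},\qquad E^2\le\frac{\bar v^{\,2-\theta}}{c_3}\,\Delta E^{-\theta}.$$
By concavity, $(1-\theta)\Delta E^{-\theta}\le E(t)^{1-\theta}-E(t+1)^{1-\theta}$, which proves (14). ∎

**Theorem 3.** Let the cost have exponent $\theta$ below $\bar v$, and let the plain scheme run from a time at which $E\le\bar v$. Then $E(t)$ decays exponentially if $\theta=\frac12$, and $E(t)=O(t^{-1/(2\theta-1)})$ otherwise. If $\theta<1$, then $z(t)$ converges to some $z^\infty\in\mathcal Y^{\mathrm c}$, and
$$\|x_i(t)-\xi_i(t,z_i^\infty)\|+\|u_i(t)-\nu_i(t,z_i^\infty)\|=O\big(E(t)^{1-\theta}\big).$$

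*Proof.* For $\theta=\frac12$, (13) reads $E(t+1)\le(1-c_3)E(t)$. For $\theta>\frac12$, convexity of $s\mapsto s^{1-2\theta}$ and (13) give
$$E(t+1)^{1-2\theta}\ge E(t)^{1-2\theta}+(2\theta-1)c_3$$
as long as $E(t+1)>0$. This proves the rates.

If $\theta<1$, summing (14) shows that $z(t)$ has a limit with $\|z(t)-z^\infty\|\le c_4E(t)^{1-\theta}$, and $V^{\mathrm c}(z^\infty)=0$ by continuity. The state and input deviate from those of the current reference by $O(J(t)^{1/2})=O(E(t)^{1-\theta})$. Assumption 1 completes the proof. ∎

We turn to the search, for which no smoothness is needed. Call an anchor $a^k$ *sound* if $\|a^k-z\|_{\max}\le\rho_k/2$ for some $z\in\mathcal Y^{\mathrm c}$.

**Lemma 5.** Let Assumption 3 and (7) hold. Almost surely, every search ends, and for each $k\ge1$ only finitely many sound anchors of index $k$ are deleted.

*Proof.* All distances in this proof refer to $\|\cdot\|_{\max}$. Readiness of a round is determined before its proposal is drawn. Moreover, if the $s$-ball around a point of $\mathcal Y$ lies in the sampling region, the proposal falls into that ball with conditional probability at least $\pi(s)$.

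*Termination.* By (8a), a search that does not end contains infinitely many ready rounds. Only finitely many of them take place at positive depth, so it suffices to consider depth $0$.

Since $\mathcal O$ is bounded, there is a finite set $P\subseteq\mathcal O$ such that every point of $\mathcal O$ is within $r/2$ of $P$. Any two points of a connected metric space are joined by a finite chain with arbitrarily short steps. By Assumption 3, each point of $P$ is thus joined to $\mathcal Y^{\mathrm c}$ by a chain in $\mathcal O$ with steps of at most $r/2$. Fix one such chain for each point of $P$, and let $H$ bound the number of points in a chain.

Choose $s\in(0,r/4]$ such that all points of $\mathcal Y$ within $s$ of a chain point are safe, and those within $s$ of a final point satisfy $V^{\mathrm c}\le\varepsilon_n$. Given the current reference, select a chain that starts within $r/2$ of it. The $s$-ball around its first point lies in the sampling region. Once a proposal within $s$ of a chain point has been adopted, the $s$-ball around the next point lies in the sampling region, because $r/2+2s\le r$.

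Proposals in these balls are adopted in ready rounds, and those in the last ball are good. Hence, whatever the past, the search ends within the next $H$ ready rounds with probability at least $\pi(s)^H$. It therefore ends almost surely.

*Deletions.* Fix $k$, and let $n$ be so large that (7) holds and $s_n\le\rho_k/2$. If $a^k$ is sound, the sampling region at depth $k$ contains the $s_n$-ball around a point of $\mathcal Y^{\mathrm c}$. Every proposal in this ball is good. The probability that a sound anchor of index $k$ is deleted in stage $n$ is thus at most
$$(1-\pi(s_n))^{\tau_n}\le\exp(-n).$$
The Borel–Cantelli lemma, applied for each of the countably many $k$, completes the proof. ∎

We can now prove the main result.

**Theorem 4.** Let Assumptions 1–3 hold, and apply Algorithm 1 from a feasible initialisation, with parameters satisfying (3), (6) and (7).

(i) All constraints hold at all times. Almost surely, $z(t)$ converges to some $z^\infty\in\mathcal Y^{\mathrm c}$, and for every agent
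$$x_i(t)-\xi_i(t,z_i^\infty)\to0,\qquad u_i(t)-\nu_i(t,z_i^\infty)\to0,\qquad y_i(t)-z^\infty_{i,\,t\bmod T}\to0. \tag{16}$$

(ii) Suppose in addition that the cost has an exponent $\theta<1$ below some level $\bar v$. Then the number of searches is bounded by a constant that depends neither on the random draws nor on the initialisation. After an almost surely finite time, all steps are steps of the plain scheme, and the rates of Theorem 3 hold with random constants.

(iii) If, in the situation of (ii), $E(0)\le\bar v$ and $\rho_0$ is sufficiently large, then no search takes place and every step is a step of the plain scheme.

*Proof.* (i) Constraint satisfaction is Theorem 1. We work on the event of probability one from Lemma 5. It suffices to prove that $z(t)\to z^\infty\in\mathcal Y^{\mathrm c}$ and $J(t)\to0$. Indeed, $J_i$ bounds the stage cost, so (16) then follows from Assumption 1 and the uniform continuity of $h_i$ on $\mathcal Z_i$.

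By (8a), every settling phase ends. Since it follows the adoption of a good proposal, the descent phase of any stage $n\ge1$ starts from
$$E\le2m\varepsilon_{n-1}. \tag{17}$$

*Case 1: there are finitely many stages.* Then the last descent phase never ends, so no account exceeds its budget. Hence
$$\sum_t\big(\|z_i(t)-z_i(t-1)\|+v_i(t)^2\big)<\infty$$
for every $i$, where the sum runs over this phase. Thus $z(t)$ has a limit $z^\infty$, and $v_i(t)\to0$. By continuity, $\bar V_i^{\mathrm c}(z^\infty)=0$ for all $i$, so $z^\infty\in\mathcal Y^{\mathrm c}$. Summing (10) gives $J(t)\to0$.

*Case 2: there are infinitely many stages.* The anchor created in stage $n$ has cost at most $m\varepsilon_n$. By compactness and continuity, its distance to $\mathcal Y^{\mathrm c}$ tends to zero as $n\to\infty$.

Fix $k\ge1$. From some stage on, every newly created anchor of index $k$ is therefore sound, and by Lemma 5 it is never deleted. An anchor of index $k$ can only be created when none is present. Hence only finitely many anchors of index $k$ are ever created or deleted.

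Every stage creates an anchor, so the index of the created anchor tends to infinity. Consequently, an anchor of index $k$ is present at arbitrarily late times. As it changes only finitely often, it is eventually permanent. By (9), all sufficiently late references lie within $2r/(3k)$ of this anchor. Since $k$ was arbitrary, $z(t)$ is a Cauchy sequence. Its limit $z^\infty$ is also the limit of the newly created anchors, so $z^\infty\in\mathcal Y^{\mathrm c}$.

It remains to bound $J$. For large $n$, the search of stage $n$ ends at positive depth, so its only adoption is the final one. By (17), (10) and (8a), we have $J\le2m\varepsilon_{n-1}$ from the start of the stage until this adoption. At the time $t$ of the adoption, Lemma 1 gives
$$J(t)\le c_1\big(2m\varepsilon_{n-1}+\|z(t)-z(t-1)\|^2\big),$$
and $J$ does not increase during settling. Since $z(t)$ converges, these bounds tend to zero. This proves (i).

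(ii) and (iii). Suppose that the descent phase of stage $n$ starts from an energy $E^\circ$ with
$$E^\circ\le\bar v,\qquad\rho_n\ge\max\big\{c_4(E^\circ)^{1-\theta},\ \sqrt{E^\circ/\delta}\big\}. \tag{18}$$
As long as no account exceeds $\rho_n$, all agents update. By Lemma 3, these are steps of the plain scheme, and $v_i(t+1)\le E(t)$. Summing (14) shows that every account is at most $c_4(E^\circ)^{1-\theta}\le\rho_n$ after each such step. By induction, the phase never ends. For $n=0$, this proves (iii).

By (6) and (17), condition (18) holds for all $n$ beyond a constant that depends only on $m,r,\delta,\theta,\bar v$ and $c_4$. This bounds the number of searches. Hence Case 1 occurs almost surely, and $E(t)\to0$ in the last descent phase. Eventually $E(t)\le\min\{\bar v,\delta\rho_n^2\}$, and from then on Lemma 3 and Theorem 3 apply. ∎

By Remark 4, part (ii) covers all semialgebraic data with the smoothness of Definition 2. If such data are also convex, part (iii) applies to every feasible initialisation.

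**Remark 5.** Assumption 3 cannot be weakened to another condition on $\mathcal Y$ and $V^{\mathrm c}$ alone, at least for $T=1$ and finite costs. Suppose that $\mathcal Y^{\mathrm c}\ne\emptyset$ misses a component of the compact set $\mathcal Y$. Then $\mathcal Y$ splits into disjoint compact sets $A$ and $B$, where $A$ contains that component and $B\supseteq\mathcal Y^{\mathrm c}$. Let $3s$ be smaller than their $\|\cdot\|_{\max}$-distance, and consider the agents
$$x_i^+=x_i+u_i,\qquad y_i=x_i,\qquad \operatorname{dist}(x_i,\mathcal Y_i)\le s,\qquad\|u_i\|\le s.$$
They satisfy Assumptions 1 and 2 with $N=1$ and a terminal equality constraint. Yet every admissible trajectory that starts in $A$ stays within $s$ of $A$, so no controller achieves the goal.

## 5. Example: Drift along the cooperation set

We show that the plain scheme need not converge to a periodic trajectory under the assumptions of Köhler et al. (2023). Related phenomena for exact alternating minimisation and for central paths were found by Bolte and Pauwels (2022).

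Consider two agents with $x_i^+=u_i$, $y_i=x_i\in\mathbb R^2$, $\mathcal Z_i=[-2,2]^4$ and no coupling constraints. Let $T=N=1$, $Q_i=I/4$, $R_i=I$ and $\delta_i=1/4$, and use terminal equality constraints. The references are
$$z_1=(a,b)\in[-1,1]\times[0,1],\qquad z_2=(0,g)\in\{0\}\times[0,1].$$
With $\omega=a-\sin\ln b$, the cost is
$$V^{\mathrm c}=F(a,b)+\tfrac45|g-b|^{5/4},\qquad F(a,b)=b^2+\tfrac1{40}b^2\omega^2,\qquad F(a,0)=0.$$

**Proposition 1.** This system satisfies all assumptions of the main theorem of Köhler et al. (2023). Under the plain scheme with $x_1(0)=x_2(0)=(0,1)$ and $z(0)=x(0)$, every point of $[-1,1]$ is a cluster point of the first coordinate of $x_1(t)$. In particular, the closed loop does not converge to a periodic trajectory of any period.

*Proof.* *Assumptions.* For $b>0$, differentiation and $|\omega|\le2$ give
$$F_a=\frac{b^2\omega}{20},\qquad b\le F_b\le3b,\qquad F_{aa}=\frac{b^2}{20},\qquad|F_{ab}|\le\frac b4,$$
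$$F_{bb}=2+\frac{\omega^2-3\omega\cos\ln b+\cos^2\ln b+\omega\sin\ln b}{20}\ge\frac85.$$
The Hessian is positive definite because $\frac1{20}\cdot\frac85>\frac1{16}$, and $\nabla F\to0$ as $b\to0$. Hence $V^{\mathrm c}$ is convex and continuously differentiable. Its zero set is the segment $\{b=g=0\}$, and the required $\mathcal K_\infty$ bounds follow from compactness. We split the cost as $V^{\mathrm c}_{12}=V^{\mathrm c}_{21}=V^{\mathrm c}/2$.

The tracking assumptions hold with $\xi_i=\nu_i=z_i$ and $W_i=\frac14\|x_i-z_i\|^2$. For the candidate assumption, let $\tilde z_i$ minimise $\bar V_i^{\mathrm c}+\|\cdot-z_i\|^2$ over $\mathcal Y_i$. The residual $\|\tilde z_i-z_i\|^2$ is continuous in $z_i$ and vanishes exactly at the minimisers of $\bar V_i^{\mathrm c}$. By convexity, moving a fraction $s$ of the way to $\tilde z_i$ lowers the cost by at least $s\|\tilde z_i-z_i\|^2$. The last requirement of that assumption is that vanishing residuals imply $V^{\mathrm c}(z(t))\to0$, which holds by Theorem 2. Finally, $z(0)=x(0)$ is the initialisation prescribed there.

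*Slow decay of $b$.* Since $x_i(t+1)=z_i(t)$, the update at time $t+1$ minimises $V^{\mathrm c}+\frac12\|z_i-z_i(t)\|^2$. Write $a_t,b_t,g_t,\omega_t$ for the values at time $t$, and assume inductively that $0<b_t\le g_t$.

The derivative of the objective of Agent 1 with respect to $b$ is negative at $b=0$ and positive for $b\ge g_t$. Hence $0<b_{t+1}<g_t$, and
$$(g_t-b_{t+1})^{1/4}=F_b(a_{t+1},b_{t+1})+b_{t+1}-b_t\le4g_t.$$
Agent 2 then chooses $g_{t+1}$ between $b_{t+1}$ and $g_t$. This completes the induction and shows that
$$g_t-256g_t^4\le b_{t+1}\le g_{t+1}\le g_t.$$
By Theorem 2, $g_t\to0$. The last display therefore gives $|\ln b_{t+1}-\ln b_t|=O(b_{t+1}^3)$. With $\chi_t=b_{t+1}^2/20$, these increments are $o(\chi_t)$. Since $\ln b_t\to-\infty$, it follows that $\sum_t\chi_t=\infty$.

*Oscillation of $a$.* Minimisation with respect to $a$ gives
$$a_{t+1}=\frac{a_t+\chi_t\sin\ln b_{t+1}}{1+\chi_t}\in[-1,1],$$
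and thus $(1+\chi_t)|\omega_{t+1}|\le|\omega_t|+o(\chi_t)$. For every $\epsilon>0$ and all large $t$, this implies
$$(1+\chi_t)(|\omega_{t+1}|-\epsilon)\le|\omega_t|-\epsilon.$$
As $\prod_t(1+\chi_t)=\infty$, we obtain $\omega_t\to0$, that is, $a_t-\sin\ln b_t\to0$. The sequence $\ln b_t$ tends to $-\infty$ with vanishing increments, so $a_t$ clusters at every point of $[-1,1]$. A sequence that converges to a periodic one has only finitely many cluster points. ∎

For the same system, Algorithm 1 with uniform sampling and $\tau_n=n!$ converges almost surely to a single cooperative equilibrium, by Theorem 4(i) and Remark 2.

## 6. Conclusion

Adding a randomised search with backtracking to sequential distributed MPC yields almost sure convergence to one cooperative periodic trajectory, without convexity or smoothness and in the presence of coupling constraints. Beyond the tracking assumptions, we need a continuous cost, a solution in every component of the set of safe references, and a known bound on the network diameter. For semialgebraic data with a locally Lipschitz gradient, the search is used a bounded number of times, and the sequential scheme determines the asymptotic rate.

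We prove no polynomial bound on the duration of a search, which may be very long in high dimensions. We also do not obtain the stability and performance results of Köhler et al. (2025), whose joint optimisation needs no tubes. Sampling rules that exploit the structure of a task, and robustness to disturbances, remain open.
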